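# Anomalous Dissipation in the Penalty Method for Systems Described by Hyperbolic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The wave equation with a flat obstacle, zero initial and boundary data, and a distributed control is considered. The obstacle is replaced by the linear penalty (in any space dimension) or by the cubic penalty (in dimension at most three). Each penalized system satisfies an exact energy balance. It is proved that the limit can violate this balance. For every vanishing sequence of penalty parameters there are a subsequence and one smooth compactly supported control such that the limit state has less energy than the control has supplied. In a subcylinder the limit is a piecewise smooth solution of the obstacle problem with infinitely many impacts. One impact has restitution coefficient less than one, and the next has restitution coefficient greater than one. Consequently, penalty approximations of optimization problems with elastic impacts can converge to an inadmissible pair.

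**Keywords** Anomalous dissipation • Hyperbolic variational inequality • Optimization • Parametric resonance • Penalty method

**Mathematics Subject Classification (2020).** Primary 35L85, Secondary 49J40, 74M20

## 1 Introduction

The penalty method is a basic tool for variational inequalities and their optimization (see, for example, [1, 2]). Serovajsky [3] approximates an elliptic obstacle problem by an equation with a cubic penalty, and then penalizes the residual of this equation. He suggests that hyperbolic inequalities could be treated in the same way. However, the wave equation with an obstacle does not determine the motion until an impact law is given. So one has to know which law the penalty method selects.

The penalized equation is conservative, and the expected law is the elastic one. This is known for finite-dimensional systems, with a load (see [4, 5]). Elastic solutions for a string with a concave obstacle were constructed by Schatzman [6] (see also [7]). Bamberger and Schatzman [8] proved strong convergence of the penalty method to the elastic solution for a string without load above a plane obstacle. Penalty limits in a more general setting were studied in [9], and damped equations in [10, 11]. Bonafini, Novaga and Orlandi [12], who consider the equation without load, state that the existence of energy preserving solutions is open. They name penalty limits as the best known candidates.

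We prove that, in the presence of a smooth load, a subsequential penalty limit need not conserve energy. This holds for the linear penalty in every dimension, and for the cubic penalty of [3] in dimension at most three. The initial data vanish, and the load is the same for all terms of the subsequence. Hence the lost energy does not come from a lack of compactness of the data. The case without load is not settled here.

The mechanism is parametric resonance. A penalized impact lasts a short time, and it amplifies waves whose length is comparable with this time. The limit motion has infinitely many impacts, so a vanishing perturbation can reach a finite energy. For the cubic penalty the resonant wavelength depends on the impact speed, and the wave has to double its frequency again and again. We can control this cascade because the linearized cubic impact is described by a Lamé equation with only one unstable band of wave numbers. Finally, the perturbation for each penalty parameter is placed in the load in such a way that it does not affect the impacts for much smaller parameters.

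Several ingredients come from other work. Impacts accumulating at the initial time appear in the classical examples of non-uniqueness (see [4, 13]). The Lamé resonance of the cubic wave equation is known in cosmology [14]. The use of the fastest growing mode to control nonlinear errors goes back to [15], and cascades were built scale by scale in [16, 17]. The term anomalous dissipation is taken from fluid dynamics; see [18] for an example in which the force depends on the vanishing parameter.

Thus, for these two penalties, the convergence theory of [3] does not extend to systems with elastic impacts, even if the set of controls is compact.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set, $\Omega_T=(0,T)\times\Omega$, and $\square=\partial_t^2-\Delta$. We consider the system

$$y\ge0,\qquad \square y-v\ge0,\qquad y\,(\square y-v)=0\quad\text{in }\Omega_T, \tag{1}$$

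with $y=0$ on the lateral boundary and $y(0)=y_t(0)=0$. Define the energy and the work

$$E(t)=\frac12\int_\Omega\big(y_t^2+|\nabla y|^2\big)dx,\qquad W(t)=\int_0^t\!\!\int_\Omega v\,y_t\,dx\,dt.$$

A solution is called elastic if $E(t)=W(t)$ for almost all $t$.

Let $a(y)=y^p$ for $y<0$ and $a(y)=0$ otherwise. **Throughout the paper either $p=1$ and $n\ge1$, or $p=3$ and $n\le3$.** Given positive numbers $\varepsilon_k\to0$, we replace (1) by

$$\square y+\varepsilon_k^{-1}a(y)=v \tag{2}$$

with the same initial and boundary conditions. For $v\in L_2(\Omega_T)$ this problem has a unique solution

$$y_k[v]\in C([0,T];H_0^1(\Omega))\cap C^1([0,T];L_2(\Omega)),$$

which depends continuously on $v$ (see [1], Chap. 1). It satisfies

$$E(t)+\frac1{(p+1)\varepsilon_k}\int_\Omega y\,a(y)\,dx=W(t). \tag{3}$$

Our main result is the following.

**Theorem 2.1** *For every sequence $\varepsilon_k\to0$ there exist a control $v\in C_0^\infty(\Omega_T)$, a subsequence, a ball $\Omega_0\subset\Omega$, and times $T>T_1>T_2>\dots$ with limit $T_\infty>0$, such that $y_k[v]\to y$ weakly in $H^1(\Omega_T)$ and the following assertions hold.*

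*(i) There is $c_0>0$ such that $E(t)\le W(t)-c_0$ for almost all $t\in(T_1,T)$.*

*(ii) In $(0,T)\times\Omega_0$ the function $y$ vanishes for $t\le T_\infty$ and for $t=T_i$. Elsewhere in this cylinder it is positive and satisfies $\square y=v$. It is smooth up to each plane $t=T_i$ from either side. The velocities $y_t(T_i-0)<0<y_t(T_i+0)$ do not depend on $x\in\Omega_0$, and (1) holds in the cylinder.*

*(iii) The restitution coefficient $y_t(T_i+0)/|y_t(T_i-0)|$ is less than one for $i=2$ and greater than one for $i=1$.*

The proof occupies Sects. 3–6. We first give its consequence for optimization. Let $V\subset L_2(\Omega_T)$, let $Y$ be a closed ball of $H^1(\Omega_T)$ centered at zero, and put

$$I(v,y)=\frac12\int_{\Omega_T}\big[(y-y_\partial)^2+\chi(v-v_\partial)^2\big]dx\,dt,\qquad\chi>0.$$

All states below satisfy the initial and boundary conditions. The hyperbolic counterparts of the problems of [3] are as follows.

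**Problem P1** *Minimize $I$ over the pairs in $V\times Y$ for which $y$ is an elastic solution of (1).*

**Problem P2** *Minimize $I$ over the pairs in $V\times Y$ that satisfy (2).*

**Problem P3** *For a given $\gamma_k>0$, minimize $I(v,y)+\gamma_k\|\square y+\varepsilon_k^{-1}a(y)-v\|_{L_2}^2$ over $V\times Y$.*

**Corollary 2.2** *Let $(v_\partial,y_\partial)$ be the pair from Theorem 2.1, let $v_\partial\in V$, and let $Y$ be large enough. Along the subsequence of that theorem, take any pairs that minimize Problem P2, or Problem P3 with arbitrary $\gamma_k$, up to an error tending to zero. They converge in $L_2(\Omega_T)^2$ to $(v_\partial,y_\partial)$, which is not admissible for Problem P1.*

*Proof* By (3) the states $y_k[v_\partial]$ belong to a fixed ball $Y$. They have zero residual and converge to $y_\partial$ in $L_2(\Omega_T)$. So both infima tend to zero, which gives the convergence. By assertion (i) the limit is not elastic. □

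## 3 Analysis of a Single Impact

We work with functions of one space variable. If $\varepsilon=h^{p+1}$, the substitution $y=h\,u(t/h,x/h)$ turns the penalized equation without load into

$$u_{tt}-u_{xx}+a(u)=0,\qquad x\in\mathbb R. \tag{4}$$

Let $u_1(t)$ be the solution equal to $-t$ for $t\le0$. It is negative on an interval $(0,L)$ and equals $t-L$ for $t\ge L$.

A *state* is a pair $Z=(z_0,z_1)$ of Cauchy data with finite norm

$$\|Z\|=\sup_{x}\|(z_0,z_1)\|_{H^1(x,x+1)\times L_2(x,x+1)}.$$

By $R(\theta)$, $\theta\in\mathbb R$, denote the group of the free wave equation. We call this map a *flight*.

**Lemma 3.1** *For every small state $Z$ there are a state $B(Z)$ and a solution $u$ of (4) on $\mathbb R^2$ such that*

$$u=-t+z(t)\ \ (t\le-1),\qquad u=t-L+z^+(t-L)\ \ (t\ge L+1).$$

*Here $z$ and $z^+$ are the free waves with data $Z$ and $B(Z)$. In these two regions $u\ge\frac12\operatorname{dist}(t,[0,L])$. Besides,*

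$$B(Z)=MZ+O(\|Z\|^2),$$

*where $M$ is the solution operator from $t=0$ to $t=L$ of*

$$\zeta_{tt}-\zeta_{xx}+a'(u_1)\zeta=0. \tag{5}$$

*For $p=3$ we have $B(Z)=MZ+Q(Z,Z)+O(\|Z\|^3)$. Here $Q(Z,Z)$ is the response of (5) at time $L$ to the source $3|u_1|\zeta^2$ on $[0,L]$, and $\zeta$ solves (5) with data $Z$.*

*Proof* By d'Alembert's formula $|z(t,x)|\le C(1+|t|)\|Z\|$. So $-t+z\ge|t|/2$ for $t\le-1$, and this function solves (4) there. On $[-1,L+1]$ write $u=u_1+\zeta$. Our norm controls $\sup|\zeta|$, so the contraction principle gives a solution with $\|(\zeta,\zeta_t)\|\le C\|Z\|$. Continue it by a free wave, which has the required lower bound by the same estimate.

For $p=3$ the function $a''$ is Lipschitz, and the expansions follow from the formulas of Taylor and Duhamel. For $p=1$ the remainder $a(u_1+\zeta)-a(u_1)-a'(u_1)\zeta$ is at most $|\zeta|$ in modulus. It vanishes unless $|u_1(t)|\le\sup|\zeta|$. The zeros of $u_1$ are simple, so its norm in $L_1(dt;L_\infty)$ is $O(\|Z\|^2)$. □

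For $s>0$ define

$$\tau(s)=s^{(1-p)/(1+p)},\qquad S_sZ=\big(s\tau(s)\,z_0(\cdot/\tau(s)),\ s\,z_1(\cdot/\tau(s))\big).$$

Equation (4) is invariant under $u\mapsto s\tau u(t/\tau,x/\tau)$, where $\tau=\tau(s)$. The rescaled solution of Lemma 3.1 is called an *impact with speed $s$*. It maps the incoming state to the outgoing state by $B_s=S_sBS_s^{-1}$. The symbols $u_s$ and $M_s$ have the corresponding meaning.

Put $F=B$ for $p=3$, and $F=R(\pi/\sqrt5)B$ for $p=1$. Let $K$ be the linear part of $F$. It maps $w\cos\xi x$, where $w\in\mathbb R^2$, to $K(\xi)w\cos\xi x$, and $\det K(\xi)=1$. We use the same notation for the symbols of other operators. Let $r(\xi)$ be the spectral radius of $K(\xi)$.

**Lemma 3.2** *The function $r$ attains its maximum $\Lambda>1$ at a point $\omega>0$. If $p=3$, then $r(\xi)=1$ unless $1.4<|\xi|<1.6$. For all integers $N\ge0$,*

$$\|K^N\|\le C(N+1)^3\Lambda^N,\qquad\|m(D)K^N\|\le C_m(N+1)^3, \tag{6}$$

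*where $m$ is any smooth even function, constant near infinity, that vanishes on $\{r>1\}$.*

*Proof* Put $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and use the Fourier variables $(\langle\xi\rangle\hat\zeta,\hat\zeta_t)$. The matrix of (5), and that of the free equation, is skew-symmetric up to $O(\langle\xi\rangle^{-1})$ and has a bounded derivative in $\xi$. So in these variables $K(\xi)$ and $K'(\xi)$ are bounded, and $r(\xi)\to1$ at infinity.

Let $p=1$. Then $L=\pi$ and $M(0)=-\mathrm{Id}$, so $r(0)=1$. For $\xi=\sqrt5/2$ the phase of the oscillation is $3\pi/2$ during the contact and $\pi/2$ during the flight. Hence $\operatorname{tr}K(\xi)=3/\sqrt5+\sqrt5/3>2$.

Let $p=3$. On $[0,L]$ we have $u_1=-2^{1/4}\operatorname{cn}\big(2^{1/4}(t-L/2)\big)$, with modulus $1/\sqrt2$. So $K(\xi)$ is similar to the monodromy matrix of the Lamé equation of degree two

$$\zeta''+(\mu-3\operatorname{sn}^2)\zeta=0,\qquad\mu=3+\xi^2/\sqrt2.$$

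By Ince's theorem (see [19], and [14] for this modulus), its Floquet multipliers have modulus one exactly for

$$\mu\in[3-\sqrt3,\,3/2]\cup[3,\,9/2]\cup[3+\sqrt3,\,\infty).$$

Thus $r(\xi)>1$ exactly for $3/\sqrt2<\xi^2<\sqrt6$. This proves the first two assertions.

If a function $m$ and its derivative are bounded, then multiplication by $m$ is bounded in $H^1(\mathbb R)$, and so in $H^{-1}(\mathbb R)$. Hence $m(D)$ is bounded in $L_2$ with the weight $(1+x^2)^{-1}$. Taking the supremum over translations, we see that its norm in uniformly local $L_2$ is at most $C\sup(|m|+|m'|)$. In particular, $\|Z\|$ is equivalent to the uniformly local $L_2$ norm of $(\langle D\rangle z_0,z_1)$.

The Cayley–Hamilton theorem gives $|K(\xi)^N|\le C(N+1)r(\xi)^N$. By the product rule $|\partial_\xi K(\xi)^N|\le C(N+1)^3r(\xi)^N$. These estimates imply (6). □

We equip $\mathbb R^2$ with the norm $|w|^2=\omega^2w_1^2+w_2^2$. Flights then act on the amplitude of $w\cos\omega x$ by arbitrary rotations. Let $w_+$ and $w_-$ be unit eigenvectors of $K(\omega)$ with eigenvalues $\lambda$ and $\lambda^{-1}$, where $|\lambda|=\Lambda$.

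We also need to act on an impact. Consider

$$u_{tt}-u_{xx}+a(u+\varphi)=0, \tag{7}$$

where $\varphi$ is smooth and supported in $L/4\le t\le3L/4$. Then $u+\varphi$ solves (4) with the load $\square\varphi$, and it has the same incoming and outgoing states as $u$.

**Lemma 3.3** *(a) For every small constant incoming state $Z$ there is $\varphi(t)$, with $\|\varphi\|_{C^r}\le C_r\|Z\|$ for all $r$, such that the outgoing state is zero.*

*(b) There is a function $\varphi_0(t)$ with the following property. For $0\le\xi\le\omega$ and small $\mu$, the choice $\varphi=\mu\varphi_0(t)\cos\xi x$ takes the zero incoming state to $\mu w\cos\xi x+O(\mu^2)$, where $C^{-1}\le|w|\le C$. The constants do not depend on $\xi$.*

*Proof* (a) Let $\tilde u(t)$ be the impact with incoming state $Z$. On $[L/4,3L/4]$ both $\tilde u$ and $u_1$ are negative, so they differ by $O(\|Z\|)$ in every $C^r$. Pass from $\tilde u$ to $u_1$ inside this interval by a fixed cutoff function. The result $u$ satisfies $u''\ge C^{-1}$ there. Put $\varphi=-(u'')^{1/p}-u$ on this interval and $\varphi=0$ elsewhere.

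(b) Expand as in Lemma 3.1. The first order term is the response of (5) to the source $-a'(u_1)\varphi$. Take $\varphi_0\ge0$ with $\int a'(u_1)\varphi_0\,dt=1$ and with a short support. Just after this support the amplitude of the response, divided by $\mu$, is close to $(0,-1)$, uniformly in $\xi$. The subsequent evolution and its inverse are uniformly bounded. □

## 4 Amplification of Oscillations

In this section we compose impacts and flights of arbitrary real duration. Section 5 realizes these compositions by solutions of (2).

For $p=3$ an impact with speed $4$ amplifies the frequency $2\omega$. We first show that this frequency can be generated from $\omega$.

The quadratic term of $B_s$ takes $w\cos\omega x$ to the sum of a constant state and $q_s(w)\cos2\omega x$, where $q_s$ is a quadratic map. Define the *truncated action* of $B_s$ on the amplitudes of the two harmonics by

$$(w,b)\mapsto\big(M_s(\omega)w,\ M_s(2\omega)b+q_s(w)\big).$$

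Flights act on $(w,b)$ linearly. The matrices $M_1(2\omega)$ and $M_4(\omega)$ have spectral radius one, and $M_4(2\omega)$ is similar to $K(\omega)$. Let $w^*$ be a left eigenvector of $M_4(2\omega)$ for $\lambda$. Put

$$b_*=\sum_{l\ge1}\lambda^{-2l}M_1(2\omega)^{l-1}q_1(w_+),\qquad
\gamma(w,b)=w^*b+\sum_{l\ge0}\lambda^{-l-1}w^*q_4\big(M_4(\omega)^lw\big).$$

**Lemma 4.1** *Let $p=3$. There is a map $\Gamma$ of the form $R(\theta)$ or $R(\theta)B_\sigma$, with $0<\sigma<1$, whose truncated action takes $(w_+,b_*)$ to a pair at which $\gamma\ne0$.*

*Proof* Consider $\Gamma_\sigma=R(-L\tau(\sigma))B_\sigma$ as $\sigma\to0$. We have $u_\sigma(t)=\sqrt\sigma\,u_1(\sqrt\sigma\,t)$, so $\int a'(u_\sigma)dt\to0$. At the frequencies $\omega$ and $2\omega$ the linearized evolution therefore differs from the free one by $o(1)$, uniformly in time.

Let $A\cos(\omega t+\vartheta)$ be the free oscillation with data $w_+$. Represent a vector $b$ by the complex number $b_2+2i\omega b_1$. The second harmonic that $\Gamma_\sigma$ generates from $w_+$ is represented by

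$$\frac32A^2\int_0^{L\tau(\sigma)}|u_\sigma|\cos^2(\omega t+\vartheta)\,e^{-2i\omega t}dt+o(1).$$

By the Riemann–Lebesgue lemma this tends to $\frac38A^2e^{2i\vartheta}\int_0^L|u_1|dt\neq0$. Hence the image of $(w_+,b_*)$ tends to $(w_+,b_*+b_0)$ with $b_0\ne0$.

Choose a flight $R(\theta)$ that turns $b_0$ into a vector not annihilated by $w^*$. The difference of the values of $\gamma$ for $R(\theta)\Gamma_\sigma$ and for $R(\theta)$ has a nonzero limit. For a small $\sigma$ one of these two maps is suitable. □

We fix $\Gamma$. For $p=3$ let $\Pi$ be a Fourier multiplier with a smooth even symbol, equal to one for $|\xi|\le2$ and to zero for $|\xi|\ge5/2$. Put

$$\alpha_j=\Lambda^{-j^4},\qquad\rho_j=\Lambda^{-j^3}.$$

We say that $Z$ has *level $j$* if $S_{4^j}Z=w\cos\omega x+G$, where

$$\alpha_j\le|w|\le\Lambda^{2j}\alpha_j,\qquad\|G\|\le\rho_j\alpha_j,\qquad\|(1-\Pi)G\|\le\Lambda^{j^2}\alpha_j^2. \tag{8}$$

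The last condition is omitted for $p=1$.

We describe *stage $j$* by its action on $S_{4^j}Z$. So the actual speeds are $4^{-j}$ times those indicated.

1. Apply a flight $R(\theta)$ with $0\le\theta\le2\pi/\omega$, which may depend on $Z$.
2. For $p=1$ apply $F$ exactly $j^4-(j-1)^4+j$ times. For $p=3$ apply $F$ exactly $j^3$ times, then $\Gamma$, and then $B_4$ exactly $2j^4-2j^3-(j-1)^4+j$ times.
3. If $j$ belongs to a set $\mathcal J$ chosen later, apply $B_{j^{50}}$ twice. These two impacts are called *fast*.

For large $j$ the stage has at most $2j^4$ impacts. Their speeds do not depend on $Z$, and all of them except the fast ones are comparable with $4^{-j}$.

**Lemma 4.2** *For all large $j$, whether or not $j\in\mathcal J$, stage $j$ with a suitable first flight takes any state of level $j$ to a state of level $j-1$. At each of its impacts, with actual speed $s$, the incoming and outgoing states satisfy*

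$$\|S_s^{-1}Z\|\le\rho_j. \tag{9}$$

*Proof* We write $A\lesssim A'$ if $A\le Cj^CA'$, where $C$ depends neither on $j$ nor on the state. Put

$$\alpha=\alpha_j,\qquad\rho=\rho_j,\qquad\eta=\alpha/\rho,\qquad\beta=\Lambda^j\alpha_{j-1}.$$

For large $j$ we have $\beta\le\rho^2$ and $\eta\le\rho^2\beta$. Since $|w|\ge\alpha$, the first flight can be chosen so that after it

$$w=\alpha w_++\alpha_-w_-,\qquad|\alpha_-|\le C\Lambda^{2j}\alpha. \tag{10}$$

It changes the bounds for $G$ by a constant factor.

*Linear estimates.* Write the remaining steps as

$$Z_{i+1}=M^{(i)}Z_i+N^{(i)}(Z_i),\qquad 0\le i<i_*,$$

where $M^{(i)}$ is the linear part. Put $U(i,l)=M^{(i-1)}\cdots M^{(l)}$. Lemma 3.1 and scaling give $\|M^{(i)}\|\lesssim1$ and $\|N^{(i)}(Z)\|\lesssim\|Z\|^2$ for $\|Z\|\le\rho$.

Let $n(i)$ and $n'(i)$ count the maps $F$ and $B_4$ among the first $i$ steps. Define

$$A_i=\alpha\Lambda^{n(i)},\qquad H_i=A_i^2\Lambda^{n'(i)}.$$

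Then $A_{i_*}=\beta$ for $p=1$, while $A_{i_*}=\eta$ and $H_{i_*}=\beta$ for $p=3$. We claim that

$$\|U(i,l)\|\lesssim\Lambda^{n(i)-n(l)}+\Lambda^{n'(i)-n'(l)}. \tag{11}$$

For $p=1$ this follows from (6). For $p=3$ the symbol of $1-\Pi$ vanishes on the unstable band of $K$, and that of $\Pi$ vanishes on the unstable band of $M_4$. So (6) bounds $\Pi U$ by the first term of (11), and $(1-\Pi)U$ by the second. With $\Pi'=S_4\Pi S_4^{-1}$ we get in the same way

$$\|(1-\Pi')U(i,l)\|\lesssim1. \tag{12}$$

By (11) we also have

$$\|U(i,l+1)\|H_l\lesssim H_i. \tag{13}$$

Put $Z_i^{(1)}=U(i,0)(w\cos\omega x)$ and $G_i=U(i,0)G$. Then

$$\|Z_i^{(1)}\|\lesssim\Lambda^{2j}A_i,\qquad\|G_i\|\lesssim\rho(A_i+H_i). \tag{14}$$

Only the second estimate for $p=3$ needs explanation. Splitting $G$ by $\Pi$ gives the bound

$$\rho A_i+\Lambda^{j^2}\alpha^2\big(\Lambda^{n(i)}+\Lambda^{n'(i)}\big).$$

Now use $\Lambda^{j^2}\alpha\le\rho$, and the equality $\alpha^2\Lambda^{n'(i)}=\rho^2H_i$ for $n'(i)>0$.

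*Nonlinear estimate.* Let

$$D_i=Z_i-Z_i^{(1)}-G_i=\sum_{l<i}U(i,l+1)N^{(l)}(Z_l).$$

We prove $\|D_i\|\le\Lambda^{5j}H_i$ by induction. If this holds for $l<i$, then

$$\|Z_l\|\lesssim\Lambda^{2j}A_l+\Lambda^{5j}H_l,\qquad\|Z_l\|^2\lesssim\Lambda^{4j}H_l, \tag{15}$$

because $A_l^2\le H_l\le\beta$. By (13), $\|D_i\|\lesssim\Lambda^{4j}H_i$. This closes the induction for large $j$. In particular $\|Z_i\|\lesssim\Lambda^{5j}\beta$, which proves (9).

*The case $p=1$.* The symbols of the fast impacts at $\omega$ have determinant one and norm $\lesssim1$. So by (10) the amplitude $w'$ of $Z_{i_*}^{(1)}$ satisfies $\beta\lesssim|w'|\lesssim\beta$. The rest of $Z_{i_*}$ has norm $\lesssim\rho\beta$. Since $\rho_{j-1}/\rho_j=\Lambda^{3j^2-3j+1}$, the state $S_4^{-1}Z_{i_*}$ satisfies (8) with $j-1$ in place of $j$.

*The case $p=3$.* Let $Q^{(l)}$ be the quadratic part of step $l$, and put

$$Z_i^{(2)}=\sum_{l<i}U(i,l+1)Q^{(l)}\big(Z_l^{(1)},Z_l^{(1)}\big).$$

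Using (14), (15) and $A_l+H_l\le\rho$, we obtain

$$\big\|N^{(l)}(Z_l)-Q^{(l)}(Z_l^{(1)},Z_l^{(1)})\big\|\lesssim\|Z_l\|^3+\|G_l+D_l\|\big(\|Z_l\|+\|Z_l^{(1)}\|\big)\lesssim\Lambda^{10j}\rho H_l.$$

Hence $\|D_{i_*}-Z_{i_*}^{(2)}\|\lesssim\Lambda^{10j}\rho\beta$. The state $Z_{i_*}^{(2)}$ is the sum of $b\cos2\omega x$ and a constant state. The frequency zero is not amplified exponentially, so the constant state has norm $\lesssim\Lambda^{4j}\eta^2$. Therefore

$$\|Z_{i_*}-b\cos2\omega x\|\lesssim\Lambda^{10j}\rho\beta. \tag{16}$$

The amplitudes of the two harmonics of $Z_i^{(1)}+Z_i^{(2)}$ evolve by the truncated action. By (10), after the steps $F$ they equal

$$\pm\eta\,(w_++o(1)),\qquad\eta^2(b_*+o(1)).$$

Indeed, the terms containing $\alpha_-$ contribute $\lesssim\Lambda^{4j}\rho^2\eta^2$ to the second amplitude. After $\Gamma$ and the steps $B_4$ the second amplitude is $O(\beta)$. Its product with $w^*$ equals $\pm\beta(\gamma_0+o(1))$, where $\gamma_0\ne0$ is the value from Lemma 4.1.

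A fast impact multiplies this amplitude by a matrix with determinant one and norm $\lesssim1$, and adds a term $\lesssim\Lambda^{4j}\eta^2$. Thus

$$\beta\lesssim|b|\lesssim\beta. \tag{17}$$

Finally, $(1-\Pi')\Pi=0$, so (8), (12) and (15) give

$$\|(1-\Pi')Z_{i_*}\|\lesssim\Lambda^{j^2}\alpha^2+\Lambda^{10j}\beta^2\lesssim\Lambda^{12j}\alpha_{j-1}^2. \tag{18}$$

By (16)–(18), the state $S_4^{-1}Z_{i_*}$ satisfies (8) with $j-1$ in place of $j$. This completes the proof of Lemma 4.2. □

For a periodic state denote the means of its components by $\bar z_0$ and $\bar z_1$. Let $\mathcal E$ be the mean of $\frac12\big[(z_0')^2+(z_1-\bar z_1)^2\big]$. Flights preserve $\bar z_1$ and $\mathcal E$. Impacts preserve the period. Conservation of energy for (4) gives, at an impact with speed $s$,

$$(s+\bar z_1^{\rm out})^2-(s-\bar z_1^{\rm in})^2=2\big(\mathcal E^{\rm in}-\mathcal E^{\rm out}\big). \tag{19}$$

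**Theorem 4.3** *For every large $j_0$ there is $c_1>0$ with the following property. Any periodic state of any level $j\ge j_0$ can be passed through the stages $j,\dots,j_0+1$, and then through two impacts with speed $4^{-j_0}$, each preceded by a flight, so that:*

- *$\mathcal E$ increases by at least $c_1$ at the first of these two impacts;*
- *$\mathcal E$ decreases by at least $c_1$ at the second;*
- *the final value of $\mathcal E$ is at least $c_1$.*

*The two impacts satisfy (9) with $j=j_0$.*

*Proof* By Lemma 4.2 we reach level $j_0$. Use the units of (8). Turn $w$ into the direction $w_+$ and apply $F$. Then turn the resulting amplitude into the direction $w_-$ and apply $F$ again. The errors are $O(\rho_{j_0}|w|+|w|^2)$.

The seminorm $\sqrt{\mathcal E}$ is at most $C\|\cdot\|$, with $C$ independent of the period. So the three successive values of $4\mathcal E/|w|^2$ tend to $1,\Lambda^2,1$ as $j_0\to\infty$, uniformly in the state. It remains to use the bounds (8) for $|w|$. □

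We regard these last two impacts as stage $j_0$.

## 5 Construction of the Control

We construct a load for the problem

$$y_{tt}-y_{xx}+\varepsilon^{-1}a(y)=f\ \text{ on }(0,T)\times\mathbb R,\qquad y(0)=y_t(0)=0, \tag{20}$$

where $T\le1$. The constants $C$ below do not depend on $j_0$, which is taken large enough.

For small $\varepsilon$ put $h=\varepsilon^{1/(p+1)}$. Let $J=J(\varepsilon)$ be the largest integer such that

$$P:=\frac{2\pi}\omega\,h\,\tau(4^{1-J})\le J^{-12}.$$

Then $J\to\infty$ as $\varepsilon\to0$, and $P\ge C^{-1}J^{-12}$. The number $P$ will be the period of the oscillations. Pass to a subsequence for which $J(\varepsilon_1)>j_0+1$ and

$$J(\varepsilon_{k+1})\ge J(\varepsilon_k)^{50}. \tag{21}$$

Let $\mathcal J$ be the set of these integers. Each $J\in\mathcal J$ determines $\varepsilon$, $h$, $P$, the fast speed $\nu=J^{50}4^{-J}$, and the time scale $d=h\tau(\nu)$. We have

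$$C^{-1}J^{-37}\le d\le CJ^{-12}. \tag{22}$$

Number the impacts of all stages $j\ge j_0$ backwards, so that $i=1$ is the last one. Let $s_i$ be the actual speed and $j(i)$ the stage of impact $i$. Put

$$\delta_i=j(i)^{-6},\qquad t_i=\sum_{l\ge i}\delta_l.$$

Then $t_i\to0$ and $t_1\le C/j_0<T/2$.

Fix a smooth nondecreasing function $\psi$, equal to zero on $(-\infty,1/3]$ and to one on $[2/3,\infty)$. Define

$$\psi_i(t)=\psi\Big(\frac{t-t_{i+1}}{\delta_i}\Big),\qquad g_i=(1-\psi_i)\,s_{i+1}(t-t_{i+1})+\psi_i\,s_i(t_i-t),\qquad f_0=\sum_ig_i''.$$

The arcs $g_i$ on $[t_{i+1},t_i]$ form an elastic motion under the load $f_0$. The speeds decay exponentially in $j$, and the lengths $\delta_i$ decay polynomially. So $f_0$ is smooth and vanishes to infinite order at $t=0$.

For $J\in\mathcal J$ let $N+1$ and $N$ be the numbers of its two fast impacts. A *correction of index $J$* is a function

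$$\sum_{i<N}\kappa_i^J\psi_i''+\square(\varphi_1+\varphi_2),\qquad|\kappa_i^J|\le2s_iJ^{-12},$$

where $\varphi_1$ and $\varphi_2$ have bounded derivatives of all orders and satisfy the following conditions.

- The function $\varphi_1\ge0$ is supported in $t_{N+2}+\delta_{N+1}/8\le t\le t_{N+1}-\delta_{N+1}/8$.
- The function $\varphi_2$ satisfies $|\varphi_2|\le\nu dL/100$. It is supported where $t-t_{N+1}$ or $t_N-t$ lies in $[dL/4,3dL/4]$.

For its own parameter $\varepsilon$ the function $\varphi_2$ acts during the contact. For much smaller parameters it acts where the equation is linear, and then it leaves no trace afterwards.

**Lemma 5.1** *Let $J\in\mathcal J$. Let $f$ be the sum of $f_0$ and of corrections with distinct indices less than $J$, and let $\Phi$ be the sum of their functions $\varphi_1+\varphi_2$. There is a correction $f^J$ of index $J$ with*

$$\|f^J\|_{C^r}\le C_rJ^{-12}\quad\text{for all }r, \tag{23}$$

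*where $C_r$ does not depend on $f$, such that the following holds. Problem (20), with the load $f+f^J$ and the parameter $\varepsilon$ belonging to $J$, has a bounded solution of locally finite energy. For $t\ge t_N+\delta_{N-1}/3$ it equals $\hat y+\Phi$, and for every $i<N$:*

*(a) On $[t_i-\delta_i/3,\ t_i+\delta_{i-1}/3]$, with right end $T$ if $i=1$, we have*

$$\hat y=h\,u\big((t-t_i^*)/h,\ x/h\big),\qquad|t_i^*-t_i|\le Cj(i)^{-7}.$$

*Here $u$ is impact $i$ of a sequence from Theorem 4.3 with period $P/h$.*

*(b) Between impacts $i+1$ and $i$,*

$$\hat y=g_i+e_i+m_i(t-t_{i+1})+\kappa_i\psi_i+\tilde z_i. \tag{24}$$

*The numbers $e_i,m_i,\kappa_i$ are bounded independently of $J$, and $\tilde z_i$ is a $P$-periodic free wave with zero mean and $|\tilde z_i|\le CP$. On the middle third of $[t_{i+1},t_i]$ we have $\hat y\ge g_i/2$.*

*(c) On the support of $\Phi$ we have $\hat y+\Phi\ge\hat y/2>0$. The support of each term of $\Phi$ is separated from the times $t_i^*$ by a distance independent of $J$.*

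*Proof* The corrections contained in $f$ vanish until stage $J$ is over. We proceed in four steps.

*Step 1. Reaching the first fast impact.* Up to $t_{N+2}$ the solution depends only on $t$. The energy estimate for this ordinary differential equation and (21) give

$$|y|+|y'|\le2\int_0^{t_{N+2}}|f_0|\,dt\le CJ^44^{-J}.$$

Take

$$\varphi_1=J^54^{-J}\,\psi_*\big((t-t_{N+2})/\delta_{N+1}\big),$$

where $\psi_*\in C_0^\infty(1/8,7/8)$ is nonnegative and equals one on $[1/4,3/4]$.

Since $a\le0$, the function $y-g_{N+1}-\varphi_1$ is convex on $[t_{N+2},t_{N+1}]$. Its initial value and slope are $O(J^44^{-J})$. Hence $y>0$ on the middle half of this interval. At the beginning of that half the energy estimate gives $|y|+|y'|\le CJ^{11}4^{-J}$. From then until the next contact, $y-g_{N+1}-\varphi_1$ is affine, with coefficients $O(J^{11}4^{-J})$.

On the last quarter $g_{N+1}=\nu(t_{N+1}-t)$, and $\nu d\ge C^{-1}J^{13}4^{-J}$ by (22). So the next contact begins at the time $t_{N+1}+O(J^{-2}d)$. In the variables $(t-t_{N+1})/d$ and $y/(\nu d)$ it is an impact with unit speed and with a constant incoming state of norm $O(J^{-2})$.

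*Step 2. The two fast impacts.* Choose the first part of $\varphi_2$ by Lemma 3.3(a), rescaled to the present variables. The solution then leaves the obstacle exactly along $\nu(t-t_{N+1}-dL)$. It follows $g_N-\nu dL$ and returns along $\nu(t_N-dL-t)$. Thus the second contact interval is $[t_N-dL,t_N]$, and the two delays cancel.

Choose the second part of $\varphi_2$ by Lemma 3.3(b) with $\xi=2\pi d/P\le\omega$. Passing to the units of level $J-1$ changes norms by at most a power of $J$. So we can choose $|\mu|\le CJ^C\alpha_{J-1}$ such that the outgoing state, in these units, is

$$w\cos\omega x+G,\qquad|w|=\alpha_{J-1},\qquad\|G\|\le CJ^C\alpha_{J-1}^2.$$

This state has level $J-1$, and the corresponding solution of (20) is $P$-periodic. We have $|\varphi_2|=o(\nu d)$. Each derivative of $\varphi_1+\varphi_2$ is bounded by $4^{-J}$ times a power of $J$.

Apply Theorem 4.3 to this state. Denote the resulting incoming and outgoing states of impact $i$ by $Z_i^-$ and $Z_i^+$. Then $Z_i^-=R(\theta_i)Z_{i+1}^+$ for certain numbers $\theta_i$.

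*Step 3. The remaining impacts.* For the moment omit $\square\Phi$ from the load. Let $\kappa_i$ be the total coefficient of $\psi_i''$, including the number $\kappa_i^J$ that is still to be chosen. Let $m_i$ be the mean of the second component of $Z_i^-$, and let $\bar z_i^\pm$ be the means of the first components of $Z_i^\pm$.

Write $j=j(i)$. We have $h\tau(s_i)\le CP$, so (9) gives

$$|m_i|+|m_{i-1}|\le C\rho_js_i,\qquad h|\bar z_i^\pm|\le Cs_iP.$$

Here $m_0$ denotes the mean velocity of the final state.

Suppose that impact $i+1$ has been realized. Continue the solution by the linear equation. This gives (24), where $\tilde z_i$ is the oscillating part of the outgoing wave. This part is $P$-periodic in time as well as in space. By conservation of its energy,

$$|\tilde z_i|\le CP\rho_js_i.$$

On the last third of the interval, (24) coincides with the incoming wave of impact $i$ placed at $t_i^*$, provided that

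$$(s_i-m_i)(t_i^*-t_i)+h\bar z_i^-=e_i+m_i\delta_i+\kappa_i, \tag{25}$$

$$t_i^*-t_{i+1}^*-hL\tau(s_{i+1})-h\theta_i\in P\mathbb Z. \tag{26}$$

Here $t_N^*=t_N-dL$. Condition (25) matches the means, and (26) matches the oscillating parts.

Define $t_i^*$ by (25). When $\kappa_i^J$ runs over $[0,(s_i-m_i)P]$, this time runs over an interval of length $P$. So (26) can be satisfied with $|\kappa_i^J|\le2s_iP$. The functions $\psi_i''$ have disjoint supports, and $s_i\delta_i^{-r}$ is bounded for each $r$. Together with Step 2 this proves (23).

The outgoing mean gives

$$e_{i-1}=-(s_i+m_{i-1})\big(t_i^*-t_i+hL\tau(s_i)\big)+h\bar z_i^+.$$

Hence

$$|e_{i-1}|\le(1+C\rho_j)|e_i|+C\big(\rho_js_i+|\kappa_i|+s_iP\big),\qquad|e_{N-1}|\le CP4^{-J}.$$

The product of all the factors $1+C\rho_{j(i)}$ is bounded. By (21), for every $J'\in\mathcal J$ with $J'>j$,

$$\sum_{l\ge i,\ j(l)<J'}s_l\le CJ'^44^{-j}.$$

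So the correction of index $J'$ contributes at most $CJ'^{-8}4^{-j}$ to $\sum_{l\ge i}|\kappa_l|$. The same bound with $J'=J$ holds for the sum of the terms $s_lP$. Summing over $J'>j$, we obtain

$$|e_i|+|m_i|\delta_i+|\kappa_i|+\sup|\tilde z_i|\le Cj^{-7}4^{-j},\qquad|t_i^*-t_i|\le Cj^{-7}\frac{4^{-j}}{s_i}+CP. \tag{27}$$

On the middle third $g_i\ge C^{-1}j^{-6}4^{-j}$. Therefore $\hat y\ge g_i/2$ there, and the linear equation was the correct one. By (27) the time interval of the impact, enlarged as in Lemma 3.1, lies within $Cj^{-7}<\delta_i/8$ of $t_i$. Near $t_i$ the load without $\square\Phi$ vanishes. So Lemma 3.1 gives the solution on the two adjacent outer thirds. This proves (a) and (b) by induction.

*Step 4. The earlier corrections.* Consider a correction of index $J'<J$, and mark its quantities by primes. The support of $\varphi_1'$ misses the enlarged impact intervals. So $\hat y>0$ there, and $\varphi_1'\ge0$.

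For the two fast impacts of stage $J'$, estimate (27) places the enlarged intervals within

$$C\big(J'^{-57}+J^{-12}\big)=o(d')$$

of the nominal times; here we use (21) and (22). By the lower bound in Lemma 3.1, $\hat y\ge\nu'd'L/10$ on the support of $\varphi_2'$. This proves (c).

Thus $a(\hat y+\Phi)=a(\hat y)$ everywhere, and $\hat y+\Phi$ solves the equation with the full load. This completes the proof of Lemma 5.1. □

## 6 Passage to the Limit

*Proof of Theorem 2.1* We may assume that $\Omega$ contains the ball $\{|x|<3R_0\}$. We may also assume $T\le\min(R_0,1)$, because the control can be kept equal to zero on an initial time interval. After such a delay the control constructed below has compact support in $\Omega_T$, and $T_\infty$ is the length of the delay.

Put $\Omega_0=\{|x|<R_0\}$. Fix $\zeta\in C_0^\infty(\Omega)$ equal to one for $|x|\le2R_0$.

We select indices $J_1<J_2<\dots$ from $\mathcal J$ one after another, and renumber the corresponding parameters as $\varepsilon_k$. Apply Lemma 5.1 successively, and put

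$$f_k=f_0+f^{J_1}+\dots+f^{J_k},\qquad v_k(t,x)=\zeta(x)f_k(t,x_1).$$

By (23) and the continuity of the maps $y_l[\cdot]$, we can take $J_k$ so large that

$$\|v_k-v_{k-1}\|_{C^k}\le2^{-k},\qquad\|y_l[v_k]-y_l[v_{k-1}]\|_{H^1(\Omega_T)}\le2^{-k}\quad(l<k).$$

Then $v_k$ converges with all derivatives to a control $v$. This control vanishes to infinite order at $t=0$ and vanishes for $t\ge t_1$. Besides,

$$\|y_k[v]-y_k[v_k]\|_{H^1(\Omega_T)}\le2^{-k}. \tag{28}$$

In the truncated cone $|x|<2R_0-t$ the function $y_k[v_k]$ coincides with the solution from Lemma 5.1. Indeed, their difference $u$ has zero data, and on each section of the cone $\|\square u\|_{L_2}\le C_k\|u\|_{H^1}$. For $p=3$ this uses the embedding $H^1\subset L_6$. The local energy inequality and Gronwall's lemma give $u=0$.

By (3) the states are bounded in $H^1(\Omega_T)$. Extract a subsequence for which they converge weakly to a function $y$, and for which $t_i^*$, $e_i$, $m_i$, $\kappa_i$ converge for every $i$. By (28) the sequences $y_k[v]$ and $y_k[v_k]$ have the same limit. Put $T_i=\lim t_i^*$.

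The periods and the durations of the impacts tend to zero. So, by Lemma 5.1, the limit on $(T_{i+1},T_i)\times\Omega_0$ is (24) with the limit coefficients and without $\tilde z_i$, plus finitely many smooth terms supported inside this time interval. For $t>T_1$ it is affine in $t$. The lower bounds in Lemmas 3.1 and 5.1 show that it is positive between the impacts and after the last one. It vanishes at $T_i$, and

$$y_t(T_i-0)=-s_i+\lim m_i,\qquad y_t(T_i+0)=s_i+\lim m_{i-1}.$$

The function $y$ and its first derivatives tend to zero as $t\to0$, and $\sum s_i<\infty$. Hence in our cylinder $\square y-v$ is a finite positive measure carried by the planes $t=T_i$, where $y=0$. This proves (ii).

Assertion (iii) follows from (19) and Theorem 4.3, since $c_1$ does not depend on $k$.

Prove (i). Let $[t',t'']\subset(T_1,T)$. On $(t',t'')\times\Omega_0$ the difference $y_k[v_k]-y$ is the sum of an affine function of $t$ tending to zero and a free wave with zero mean. The period of this wave tends to zero, and its mean energy density is at least $c_1$. Therefore

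$$\liminf_{k\to\infty}\frac12\int_{t'}^{t''}\!\!\int_\Omega\big|\nabla_{t,x}(y_k[v]-y)\big|^2dx\,dt\ge c_0(t''-t'),$$

where $c_0>0$ does not depend on the interval.

Let $E_k$ and $W_k$ be the energy and the work for $y_k[v]$. By (3), $E_k\le W_k$. By weak convergence, $W_k\to W$ pointwise and boundedly. Expanding the square in the last inequality, we get

$$\int_{t'}^{t''}E\,dt+c_0(t''-t')\le\liminf_{k\to\infty}\int_{t'}^{t''}E_k\,dt\le\int_{t'}^{t''}W\,dt.$$

The interval is arbitrary, so (i) is true. This completes the proof of Theorem 2.1. □

*Remark 6.1* The last impact returns to the visible motion a part of the energy stored in the oscillations. So it is not enough to replace the elastic law by the requirement that no impact creates energy. The penalty limit violates this requirement too.

*Remark 6.2* The control depends on the given sequence of parameters, and the conclusion concerns a subsequence. Other subsequences may have elastic limits. The complementarity condition is verified only in the cylinder over $\Omega_0$, while the energy deficit is proved for the whole domain.

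Theorem 2.1 does not decide whether elastic solutions exist for all data. Other penalty functions, and the equation without load above a fixed obstacle, would require further arguments.
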